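\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Counting Parameters Is Enough:\\ the Exact Curse of Low Dimensionality for Large Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of learning a generic mixture of $m$ unit Gaussians with means in $[0,1]^n$, including the leading constant in the exponent, in every dimension $n=o(\log m)$. These are exactly the dimensions in which the complexity is superpolynomial. The number of samples needed to recover all means and weights to inverse-polynomial accuracy is
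\[
m^{(c_n+o(1))\,m^{1/n}},\qquad c_n=\frac{((n+1)!)^{1/n}}{n}.
\]
The lower bound holds for uniformly random means. The upper bound holds for adversarial means after a small random perturbation, and for arbitrary weights that are not too small.

The constant comes from equating the number of moments with the number of parameters. Our main technical result is that this count is asymptotically correct in the presence of noise, in all dimensions. In high dimension it shows that $n^q$ perturbed means are determined, with polynomial stability, by moments of order $q+O(1)$, where guarantees based on Khatri--Rao powers use order about $2q$. The proof is an elementary, quantitative version of the tangent space argument for generic uniqueness of tensor decompositions.
\end{abstract}

\section{Introduction}

The method of moments begins with a count: one takes as many moments as there are unknowns. For Gaussian mixtures the method goes back to Pearson, and it underlies the proofs that a mixture with a fixed number of components is polynomially learnable \cite{BS,MV}. When the number $m$ of components grows, worst-case mixtures need exponentially many samples \cite{MV}. Attention has therefore turned to generic mixtures, for which the answer depends on the dimension $n$.

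Hsu and Kakade \cite{HK} learned mixtures with linearly independent means. Anderson, Belkin, Goyal, Rademacher and Voss \cite{ABGRV}, and independently Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV}, reached $m=n^q$ randomly perturbed means. Anderson et al.\ also showed that this is a real blessing of dimensionality. Among $m$ random points of $[0,1]^n$, with $n$ fixed, they found two disjoint subsets carrying mixtures at $L^1$ distance $\exp(-\tilde\Omega(m^{1/(2n)}))$. Their subsets and weights are chosen after the points are drawn. Regev and Vijayaraghavan \cite{RV} later showed that a typical mixture with random means is itself hard: it needs superpolynomially many samples when $n=o(\log m)$.

These results leave open how hard a generic mixture is, and how fast added dimensions help. We answer both questions throughout the superpolynomial range. Our contributions are the following.
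\begin{enumerate}
\item We find the logarithm of the sample complexity up to a factor $1+o(1)$, for each fixed $n$ and for all $n=o(\log m)$ (Theorem~\ref{thm:main}).
\item We show that in every dimension, the number of moments needed for stable recovery of a perturbed mixture is asymptotically governed by the parameter count (Theorem~\ref{thm:moments}).
\end{enumerate}

We now state the results formally. Consider a mixture $\sum_{i=1}^m w_i\,\mathcal N(x_i,I_n)$ with $x_i\in[0,1]^n$. An estimate is \emph{$\delta$-accurate} if, after relabeling, every weight and every coordinate of every mean is within $\delta$ of the truth.

Following \cite{BV}, we model perturbation by a bound on densities. A random mixture is \emph{$\phi$-smooth} if its weights are fixed and its means are independent, each with a density at most $\phi^n$ on $[0,1]^n$. The weights and the $m$ densities are unknown to the learner. For example, an adversary may choose $m$ subcubes of side $1/\phi$, and one mean is then drawn uniformly from each. In the \emph{typical mixture}, the means are independent and uniform on the cube, and the weights are proportional to independent uniform variables on $[1,2]$. Given its weights, which are at least $1/(2m)$, the typical mixture is $1$-smooth.

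\begin{theorem}[Sample complexity in low dimension]\label{thm:main}
Fix $\eps\in(0,1)$. Let $m\to\infty$ and $1\le n=o(\log m)$, and put $c_n=((n+1)!)^{1/n}/n$.
\begin{enumerate}
\item[(a)] Let $\phi=m^{o(1/n)}$, $w_{\min}=m^{-O(1)}$ and $\delta\in(0,1)$. There is an estimator using
\[
m^{(1+\eps)c_n m^{1/n}}\,\delta^{-2}
\]
samples that is $\delta$-accurate with probability $1-o(1)$ on every $\phi$-smooth mixture with weights at least $w_{\min}$.
\item[(b)] On the typical mixture, every estimator using at most $m^{(1-\eps)c_nm^{1/n}}$ samples is $m^{-7}$-accurate with probability $o(1)$.
\end{enumerate}
\end{theorem}

Thus the answer is $m^{(2+o(1))m}$ on the line and $m^{(1+o(1))\sqrt{3m/2}}$ in the plane. As $n$ grows, $c_n\to1/e$.

To see where the constant comes from, call $\sum_iw_ix_i^\alpha$ a \emph{moment} of order $|\alpha|=\alpha_1+\dots+\alpha_n$. Let $D$ be the first order at which there are as many moments as parameters:
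\begin{equation}\label{eq:D}
D=\min\Bigl\{d:\ \binom{n+d}{n}\ge(n+1)m\Bigr\}.
\end{equation}
Then $D/n=c_nm^{1/n}-O(1)$, and estimating a typical moment of order $D$ costs about $m^{D/n}$ samples. The work lies in showing that order $D$ is the right one.

\begin{theorem}[Stable recovery at the parameter count]\label{thm:moments}
For each $\eps\in(0,1)$ there is a $C$ such that the following holds for all $n\ge1$, $m\ge2$, $\phi\ge1$ and $w_{\min}\in(0,1/m]$. Put $\Gamma=(nm/w_{\min})(2\phi m^{1/n})^D$.
\begin{enumerate}
\item[(a)] For each $\eta\le\Gamma^{-C}$ there is a decoder with this guarantee. For every $\phi$-smooth mixture with weights at least $w_{\min}$, with probability at least $1-1/m$, the decoder turns \emph{any} approximations within $\eta$ of the moments of order at most $(1+\eps)D+C$ into a $\Gamma^C\eta$-accurate estimate. Also, $\Gamma^C\delta^{-2}$ samples suffice for a $\delta$-accurate estimate with probability at least $1-2/m$.

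If $m\le n^q$ for a fixed integer $q$ and $n$ is large, then moments of order at most $q+86$ suffice, with $C$ depending on $q$.
\item[(b)] Suppose the moments of order less than $D$ of the typical mixture are observed with independent Gaussian errors of any positive variance. With $p=(n+1)m$, every estimator is $p^{-7}$-accurate with probability $O(1/p)$.
\end{enumerate}
\end{theorem}

If $n=\Omega(\log m)$ then $D=O(\log m)$, so for constant $\phi$ the quantity $\Gamma$ is polynomial in $n$, $m$ and $1/w_{\min}$. Theorem~\ref{thm:main} therefore covers the whole superpolynomial range.

We compare with the closest work. Hardt and Price \cite{HP} and Wu and Yang \cite{WY} found optimal worst-case rates on the line, where moments can be inverted by classical quadrature. Qiao et al.\ \cite{QGRDZ} gave bounds in low dimension in terms of the separation $\Delta$ of the means. For fixed $n$, the exponent in their upper bound grows like $\Delta^{-2}$, which is at least of order $m^{2/n}$ in the cube. The lower bounds of \cite{HP,RV,QGRDZ} also count moments, through pigeonhole or Borsuk--Ulam arguments. Romanov, Bendory and Ordentlich \cite{RBO} identified when random means are as easy to learn as labeled ones, in the complementary range $n=\Omega(\log m)$. We know of no earlier result that determines the exponent for generic mixtures in any fixed dimension $n\ge2$.

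\paragraph{Connection with tensor decomposition.}
The moments of order at most $d$ are the entries of the tensor $\sum_iw_i(1,x_i)^{\otimes d}$. Apart from a short list of exceptions, a generic tensor of this form has a unique decomposition as soon as it has more entries than parameters \cite{AH,COV}. These theorems concern exact data and give no bound on the tolerable noise. The noise-tolerant results of \cite{ABGRV,BCMV,BCV} instead require a Khatri--Rao power of degree about $d/2$ to have rank of order $m$. For $m=n^q$ this means $d\approx2q$. In low dimension, full column rank requires $d\approx2(n!\,m)^{1/n}$, which exceeds $D$ by the factor $2/(n+1)^{1/n}$. Theorem~\ref{thm:moments} closes this gap asymptotically, for the purpose of recovery.

\paragraph{Discussion.}
Our results are information-theoretic. The decoder is an exhaustive search, and we do not know whether the constant $c_n$ can be attained in time polynomial in the sample size. The search runs over an explicit class of well-conditioned configurations, and uniqueness is proved within that class. The lower bound is for accuracy $m^{-7}$. We have not determined the constant for coarser accuracy, such as a fraction of the spacing between the means.

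\section{Preliminaries}

Let $I=[0,1]^n$. For real vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ is the Euclidean norm. Since $D^n/n!\le\binom{n+D-1}{n}<(n+1)m\le(D+n)^n/n!$, we have
\begin{equation}\label{eq:Dsize}
c_nm^{1/n}-1\le D/n\le c_nm^{1/n},\qquad 1/e\le c_n\le2.
\end{equation}
Also $D<(n+1)m$ and $\binom{n+D}{n}\le(n+1)^2m$.

\paragraph{Polynomials.}
Let $\norm f$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative, and on $I$ every partial derivative of $f$ of order $k$ is at most $(\deg f)^k\norm f$ in absolute value. We say that $f$ \emph{vanishes to order $k$} at $z$ if all its derivatives of order less than $k$ vanish there. Order $2$ imposes $n+1$ linear conditions, and order $5$ imposes $\binom{n+4}{4}$.

We use the following fact repeatedly. Let $f,g$ have degree at most $d$, let $z\in I$ with $f(z)=1$, and let $k\le4$. If $u$ is the degree-$k$ Taylor polynomial of $g/f$ at $z$, then
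\begin{equation}\label{eq:taylor}
g-fu\text{ vanishes to order $k+1$ at }z,\qquad \norm u\le(2nd\norm f)^{O(1)}\norm g.
\end{equation}

\paragraph{Moments as functionals.}
For a finite set $\A$ of exponents, let $\A_k=\{\alpha+\alpha':\alpha\in\A,\ |\alpha'|\le k\}$. Let $P_k$ be the span of the monomials with exponents in $\A_k$. We fix an integer $G\ge1$ and put $\ell=80G+1$. A linear functional $v$ on $P_\ell$ is identified with its vector of values on the monomials, so that $|v(f)|\le|v|\norm f$. Two kinds of functionals occur:
\[
\nu(w,x):f\mapsto\sum_iw_if(x_i),\qquad
\J(z,c):f\mapsto bf(z)+g\cdot\nabla f(z)\quad\text{for }c=(b,g)\in\R^{1+n}.
\]
The first is the vector of moments. For a configuration $y\in I^m$, the \emph{tangent space} $T_y$ is the span of all $\J(y_j,c)$. It contains the first derivatives of $\nu(w,y)$ in all the parameters.

\paragraph{Regular configurations.}
Split $[m]$ into $G$ \emph{groups}, the residue classes modulo $G$.

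\begin{definition}
A configuration $x\in I^m$ is \emph{$(\A,G,\kappa)$-regular} if for each $i$ there is $f_i\in P_0$ with $f_i(x_i)=1$ and $\norm{f_i}\le\kappa$ that vanishes to order $2$ at every $x_j$ with $j\ne i$, and to order $5$ if $j\ne i$ is in the group of $i$.
\end{definition}

When $G$ is large, the higher-order conditions concern few points. This is what lets us stay close to the count $(n+1)m$.

\section{Learning a mixture from few moments: The basic idea}

Suppose that for many configurations $x$ there is a different configuration $y$ with the same moments. As $x$ moves, $y$ must follow, and differentiating shows that the directions in which the moments of $x$ move lie in $T_y$. This observation underlies the algebraic theory of generic uniqueness, which goes back to Terracini; see \cite{CC,COV}.

With noisy moments the conclusion is weaker. If $s$ points of $x$ are far from all points of $y$, we must take a union bound over the positions of $s$ unknown points. To pay for it, a constant fraction of the $sn$ directions of motion must leave $T_y$. A single such direction is of no use.

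We obtain these directions from a property of $y$ that we call rigidity: a tangent functional supported on $t$ arbitrary points cannot be rewritten so as to use many more than $t$ points of $y$. Suppose almost all directions stayed in $T_y$. After a small set of points is put aside, rigidity would tie each remaining $x_i$ to boundedly many $y_j$. A polynomial of bounded degree removes those $y_j$, and this forces too many independent functionals into a small space.

The estimator is as follows. Here $H_\alpha$ is the product of monic Hermite polynomials, so that $\E H_\alpha(X)=\sum_iw_ix_i^\alpha$ for a sample $X$.

\medskip
\noindent\textbf{Algorithm 1} (parameters $\A,G,\kappa,\eta$).
\begin{enumerate}
\item For $\alpha\in\A_\ell$, let $\hat\nu_\alpha$ be the sample average of $H_\alpha(X)$.
\item Return any $(w',y)$ such that $y$ is rigid (Definition~\ref{def:rigid}), $w'$ is a probability vector with entries at least $1/\kappa$, and $|\nu(w',y)-\hat\nu|\le\eta$. If there is none, report failure.
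\end{enumerate}

All sets involved are semialgebraic, so the choice in Step 2 can be made measurably.

\section{Correctness of the Algorithm}\label{sec:correct}

In this section ``regular'' means $(\A,G,\kappa)$-regular.

\begin{theorem}\label{thm:core}
For each $G$ there is a $C$ with the following property. Let $\kappa$ be at least each of $2$, $n$, $m$, $\phi$, $1/w_{\min}$, $|\A_\ell|$ and the largest degree in $\A_\ell$. Let $\eta\le\kappa^{-C}$. Consider a $\phi$-smooth mixture $(w,x)$ with weights at least $w_{\min}$. Except with probability $\Pr(x\text{ is not regular})+1/\kappa$, Step 2 returns a $\kappa^C\eta$-accurate estimate for every $\hat\nu$ with $|\hat\nu-\nu(w,x)|\le\eta$.
\end{theorem}

Below, $C$ denotes a constant depending only on $G$, which may change from line to line, and $a\lesssim b$ means $a\le\kappa^Cb$. We use three scales,
\[
\rho=\kappa^{-C_0},\qquad \tau=\kappa^{-C_1},\qquad \sigma=\tau^{1/10}.
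\]
The constant $C_0\ge4$ is absolute and is fixed in Lemma~\ref{lem:local}. The constant $C_1$ is chosen last, sufficiently large in terms of $G$. The constants $C$ inside the proofs do not depend on $C_1$.

By \eqref{eq:taylor} with $f=f_i$, a regular configuration $x$ has two interpolation properties.
\begin{itemize}
\item[(I1)] Given $i$ and $|c|\le1$, there is $F\in P_1$ with $\norm F\lesssim1$ and $(F(x_i),\nabla F(x_i))=c$ that vanishes to order $2$ at all other points.
\item[(I2)] Given $i$ and a cubic $Q$, there is $F\in P_4$ with $\norm F\lesssim\norm Q$ such that $F-Q$ vanishes to order $5$ at $x_i$. It vanishes to order $2$ at all other points, and to order $5$ at the other points in the group of $i$.
\end{itemize}
Moreover $f_i$ is $\kappa^2$-Lipschitz, so the points of $x$ are at distance at least $\kappa^{-2}>2\rho$ from each other.

\subsection{Local stability}

\begin{lemma}\label{lem:local}
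For a sufficiently large absolute constant $C_0$ the following holds. Let $y$ be regular, and let $y'\in I^m$ satisfy $|y-y'|\le2\rho$. Let $w,w'$ be probability vectors with entries at least $1/\kappa$. Then
\[
|y-y'|+|w-w'|\lesssim|\nu(w,y)-\nu(w',y')|.
\]
\end{lemma}
\begin{proof}
Put $v=\nu(w',y')-\nu(w,y)$ and $\Delta=|y-y'|$. Take $F$ from (I1) for $y$, with $c=(b,g)$. Taylor's formula gives
\[
\bigl|v(F)-b(w_i'-w_i)-w_i'\,g\cdot(y_i'-y_i)\bigr|\lesssim\Delta^2.
\]
Taking $b=0$ and $g$ a coordinate vector yields $\Delta\lesssim|v|+\Delta^2$, with an absolute exponent. Since $\Delta\le2\rho$, the last term can be absorbed when $C_0$ is large. Taking $c=(1,0)$ then bounds the weights.
\end{proof}

\subsection{Random configurations are rigid}

\begin{definition}\label{def:rigid}
A regular configuration $y$ is \emph{rigid} if the following holds. For all $1\le t\le m$, all $z_1,\dots,z_t\in I$, all $a_1,\dots,a_t\in[-1,1]^{1+n}$ and all $c_1,\dots,c_m\in\R^{1+n}$,
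\[
\Bigl|\sum_{k=1}^t\J(z_k,a_k)-\sum_{j=1}^m\J(y_j,c_j)\Bigr|\le\tau
\quad\Longrightarrow\quad \#\{j:|c_j|>\sigma\}\le20Gt.
\]
\end{definition}

\begin{lemma}\label{lem:rigid}
The probability that $x$ is regular but not rigid is at most $1/(2\kappa)$.
\end{lemma}
\begin{proof}
If rigidity fails for some $t$, then one group contains a set $S$ of $20t$ indices with $|c_j|>\sigma$. Round the $(2n+1)t\le3nt$ coordinates of the $z_k$ and $a_k$ to a grid of mesh $\tau/\kappa^C$. This gives a functional $v$, from a fixed list of at most $(\kappa^C/\tau)^{3nt}$, such that $|v|\lesssim1$ and
\begin{equation}\label{eq:rep}
\Bigl|v-\sum_j\J(x_j,c_j)\Bigr|\le2\tau,\qquad |c_j|>\sigma\ \text{ for }j\in S.
\end{equation}
Fix $v$, $S$ and the points $x_j$ with $j\notin S$. Let $\Omega\subset I^S$ be the set of positions of the remaining points for which $x$ is regular and \eqref{eq:rep} holds for some coefficients. By (I1), such coefficients satisfy $|c_j|\lesssim1$.

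Take two different configurations $x,x'$ arising from $\Omega$, with coefficients $c,c'$. Let $\Delta=|x-x'|$ be attained at the index $i\in S$. Let $u$ be affine with $u(x_i)=1$, $u(x_i')=0$ and $\norm u\le2/\Delta$. Multiplying $u^2$ by a suitable affine function, we obtain a cubic $Q$ that vanishes to order $2$ at $x_i'$ and satisfies
\[
\J(x_i,c_i)(Q)=|c_i|,\qquad \norm Q\lesssim\Delta^{-3}.
\]
Let $F$ be given by (I2) for $x$, $i$ and $Q$. Then $\sum_j\J(x_j,c_j)(F)=|c_i|>\sigma$.

Now evaluate $F$ at $x'$. For $j\notin S$ its value and gradient at $x_j'=x_j$ are zero. For $j\in S\setminus\{i\}$ they are $\lesssim\Delta^4\norm Q$, because $F$ vanishes to order $5$ at $x_j$. The same bound holds for $j=i$, by considering $F-Q$. Comparing the two representations of $v$ gives
\[
\sigma\lesssim\Delta+\tau\Delta^{-3}.
\]
Hence either $\Delta\ge\kappa^{-C}\sigma$ or $\Delta\le\kappa^C(\tau/\sigma)^{1/3}=\kappa^C\sigma^3$.

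Tile $I^S$ by cubes of side slightly less than $\kappa^{-C}\sigma$. The set $\Omega$ meets each cube in a set of diameter at most $\kappa^C\sigma^3$. Therefore $\vol\Omega\le(\kappa^C\sigma^2)^{20nt}\le(\kappa^C\tau^4)^{nt}$. Multiply by the density bound $\phi^{20nt}$, by the at most $m^{20t}$ choices of $S$, and by the number of choices of $v$. The failure probability is at most $\sum_{t\ge1}(\kappa^C\tau)^{nt}\le1/(2\kappa)$.
\end{proof}

\subsection{Many directions leave the tangent space}

The next lemma is deterministic.

\begin{lemma}\label{lem:trans}
There is $\gamma>0$, depending only on $G$, with the following property. Let $x$ be regular and let $y$ be rigid. Let $U\subset[m]$ have size $s\ge1$, and suppose $|x_i-y_j|>\rho$ for all $i\in U$ and all $j$. For $h\in(\R^n)^U$, let $\Lambda h$ be the component of $\sum_{i\in U}\J(x_i,(0,h_i))$ orthogonal to $T_y$. Then $\Lambda$ has more than $\gamma sn$ singular values greater than $\tau$.
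\end{lemma}
\begin{proof}
Put $K=20G$, $\gamma=1/(40(2K+1))$ and $t=\lfloor10\gamma s\rfloor$. If the claim fails, there is a subspace $H$ of codimension at most $\gamma sn$ on which $|\Lambda h|_2\le\tau|h|_2$. By (I1) for $y$, there are unique linear maps $A_j$ with
\begin{equation}\label{eq:relation}
\sum_{i\in U}\J(x_i,(0,h_i))=\sum_{j=1}^m\J(y_j,A_jh)+\Lambda h.
\end{equation}

\emph{Step 1: few points of $x$ involve few points of $y$.}
For $X\subset U$, let $H_X$ consist of the vectors of $H$ supported on $X$. Let
\[
Y(X)=\{j:\ |A_jh|>2\kappa^2\sigma\text{ for some }h\in H_X\text{ with }|h|_2=1\}.
\]
This set increases with $X$. Suppose it is nonempty. A uniformly random unit vector $h\in H_X$ satisfies $\Pr(|h\cdot e|\le\xi)\le\xi\sqrt{nm}$ for any fixed unit $e\in H_X$. Take $\xi=1/(2\kappa^2)$ and a union bound over $j$. Some unit $h\in H_X$ then has $|A_jh|>\sigma$ for all $j\in Y(X)$. Rigidity applied to \eqref{eq:relation} gives
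\begin{equation}\label{eq:expand}
|Y(X)|\le K|X|.
\end{equation}

\emph{Step 2: a small set $X_0$ frees most directions.}
We use an averaging argument familiar from leverage score sampling \cite{CLMMPS}. If $|X|=t+1$, then $\dim H_X\ge n(t+1)-\gamma sn\ge0.9\,n(t+1)$. Let $\Pi_X$ be the orthogonal projection onto $H_X$, and let $\Pi_X^{ii}$ be its $n\times n$ diagonal block at $i$. The average of $\tr\Pi_X^{ii}$ over $i\in X$ is at least $0.9n$. Averaging also over $X$, we find $X_0\subset U$ of size $t$ with
\[
\sum_{i\in U\setminus X_0}\tr\Pi^{ii}_{X_0\cup\{i\}}\ge0.9\,n(s-t).
\]
For $i\in U\setminus X_0$, let $E_i\subset\R^n$ be spanned by the eigenvectors of $\Pi^{ii}_{X_0\cup\{i\}}$ with eigenvalue at least $1/2$. Its dimension is at least twice the trace minus $n$, so
\begin{equation}\label{eq:many}
\sum_i\dim E_i\ge0.8\,n(s-t)>ns/2.
\end{equation}
For each unit vector $e\in E_i$ there is $h\in H_{X_0\cup\{i\}}$ with $h_i=e$ and $|h|_2\le2$. To obtain it, invert the diagonal block on $E_i$, place the resulting vector in position $i$, and apply $\Pi_{X_0\cup\{i\}}$.

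\emph{Step 3: a small set $Y_0$ absorbs the overlaps.}
Write $Y_i=Y(X_0\cup\{i\})$ for $i\in U\setminus X_0$. Start with $Y_0=\emptyset$. While some $i$ has $|Y_i\setminus Y_0|>2K$, add $Y_i$ to $Y_0$. After $k\ge1$ steps, monotonicity and \eqref{eq:expand} give $2Kk<|Y_0|\le K(t+k)$, so $k<t$. The process therefore ends with
\[
|Y_0|\le2Kt,\qquad |Y_i\setminus Y_0|\le2K\quad\text{for all }i\in U\setminus X_0.
\]
Let $W$ be the space of functionals on $P_1$ spanned by the $\J(x_i,c)$ with $i\in X_0$ and the $\J(y_j,c)$ with $j\in Y_0$. Then
\begin{equation}\label{eq:few}
\dim W\le(n+1)(2K+1)t\le ns/2.
\end{equation}

\emph{Step 4: removing the remaining points of $y$.}
Fix $i\in U\setminus X_0$. For each $j\in Y_i\setminus Y_0$, choose an affine function of norm at most $2/\rho$ that equals $1$ at $x_i$ and $0$ at $y_j$. Let $Q_i$ be the product of their squares. It has degree at most $4K=\ell-1$, and $\norm{Q_i}\lesssim1$.

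Take a unit $e\in E_i$ and the corresponding $h$ from Step 2. Apply \eqref{eq:relation} to $Q_if$, and regard each term as a functional of $f\in P_1$. By the product rule:
\begin{itemize}
\item the term of $x_i$ becomes $\J(x_i,(b,e))$, where $b=e\cdot\nabla Q_i(x_i)$;
\item the terms of $X_0$ and $Y_0$ lie in $W$;
\item the terms of $Y_i\setminus Y_0$ vanish;
\item the remaining terms have total norm $\lesssim\sigma$, since $|A_jh|\le4\kappa^2\sigma$ for $j\notin Y_i$ and $|\Lambda h|\le2\tau$.
\end{itemize}
So $\J(x_i,(b,e))$ is at distance $\lesssim\sigma$ from some $v_{i,e}\in W$.

Let $e$ run over an orthonormal basis of each $E_i$. Let $F_{i,e}$ be given by (I1) for $x$, with $c=(0,e)$. The square matrix $(v_{i,e}(F_{i',e'}))$ has size at most $\kappa^2$, and it differs from the identity by $\lesssim\sigma$ in each entry. It is therefore invertible, and $\dim W\ge\sum_i\dim E_i$. This contradicts \eqref{eq:many} and \eqref{eq:few}.
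\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Take $\eta\le\tau^4/2$. Call $(w',y)$ a \emph{competitor} of $x$ if some relabeling of $y$ is rigid, $w'$ is a probability vector with entries at least $1/\kappa$, and
\[
|\nu(w',y)-\nu(w,x)|\le\tau^4.
\]
If $x$ is rigid then the truth is feasible in Step 2, so the output exists and is a competitor. The conclusions of Lemmas~\ref{lem:local} and \ref{lem:trans} are unaffected by relabeling $y$.

Let $x$ be regular and let $(w',y)$ be a competitor. Let $U$ be the set of $i$ for which $x_i$ is farther than $\rho$ from every $y_j$. In both configurations the points are more than $2\rho$ apart. We can therefore relabel the competitor so that $|x_i-y_i|\le\rho$ for $i\notin U$. If $U=\emptyset$, Lemma~\ref{lem:local} gives the claimed accuracy for the output. In view of Lemma~\ref{lem:rigid}, it remains to show that the probability that $x$ is regular and has a competitor with $U\ne\emptyset$ is at most $1/(2\kappa)$.

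Fix $U$ of size $s\ge1$, and condition on the $x_i$ with $i\notin U$. Tile the range of $x_U$ by cubes of side between $\tau^2/2$ and $\tau^2$. Tile the range of $y_U$ by at most $(2/\rho)^{ns}$ cubes of side at most $\rho$. Fix one cube of each kind. Suppose they contain a regular $x^0$ and a competitor $(w^0,y^0)$ of it, with this set $U$ and labeled as above. Let $x$ and $(w',y)$ be any other such pair in the same two cubes.

We have $|y-y^0|\le2\rho$ and $|\nu(w',y)-\nu(w^0,y^0)|\lesssim\tau^2$. Lemma~\ref{lem:local} gives $|y-y^0|+|w'-w^0|\lesssim\tau^2$. By Taylor's formula, $\nu(w',y)-\nu(w^0,y^0)$ is at distance $\lesssim\tau^4$ from $T_{y^0}$. Hence so is $\nu(w,x)-\nu(w,x^0)$. Expanding this difference as well, we get
\[
|\Lambda h|_2\lesssim\tau^4,\qquad h_i=w_i(x_i-x_i^0)\quad(i\in U),
\]
where $\Lambda$ is the map of Lemma~\ref{lem:trans} for $x^0$ and $y^0$. That lemma and the bound $w_i\ge1/\kappa$ provide a matrix $R$ with $r=\lceil\gamma sn\rceil$ orthonormal rows, not depending on $x$, such that
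\[
|R(x_U-x_U^0)|_2\lesssim\tau^3.
\]
By the Cauchy--Binet formula, $R$ has an $r\times r$ minor of absolute value at least $(ns)^{-r/2}$. Integrate first over the corresponding $r$ coordinates. This shows that the possible $x_U$ fill a fraction at most $(\kappa^C\tau)^r$ of their cube.

Finally, sum over the cubes of both kinds, multiply by the density bound $\phi^{ns}$, and sum over the at most $m^s$ sets $U$ of each size. The total is at most $\sum_{s\ge1}(\kappa^C\tau^\gamma)^{ns}\le1/(2\kappa)$. \qed

\section{Smoothed Analysis}\label{sec:smoothed}

We now show that perturbed means are regular. As in \cite{ABGRV,BCMV}, we leave one point out. The polynomials that vanish suitably at the other points form a large space, and we need one of them to be not too small at the remaining point. Anticoncentration of a single polynomial is too weak for our purpose. We need a failure probability with exponent $n$, and we obtain it from the size of the space. The factorization of the Vandermonde determinant below is the one used to study transfinite diameter \cite{Zak}.

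\begin{lemma}\label{lem:anti}
Let $\mathcal S$ be a set of $M$ exponents of degree at most $d$, where $d\ge1$, that is invariant under permutations of the coordinates. Let $V$ be a space of polynomials with exponents in $\mathcal S$, with $\dim V\ge\beta M$ for some $\beta>0$. Let $z$ have density at most $\phi^n$ on $I$, and let $0<t<1$. With probability at least $1-(\phi t)^n$ there is $f\in V$ with
\[
f(z)=1,\qquad\norm f\le\bigl(M(3/t)^d\bigr)^{2/\beta}.
\]
\end{lemma}
\begin{proof}
Identify polynomials with their coefficient vectors. Put $\Phi(z)=(z^\alpha)_{\alpha\in\mathcal S}$, and let $\Pi$ be the orthogonal projection onto $V$. Define $\xi$ by $M\xi^\beta=(t/3)^{2d}$, and let $\Omega=\{z\in I:|\Pi\Phi(z)|_2\le\xi\}$. For $z\notin\Omega$, the polynomial $f=\Pi\Phi(z)/|\Pi\Phi(z)|_2^2$ has $f(z)=1$ and $\norm f\le\sqrt M/\xi$, as required. So it suffices to show that $\vol\Omega\le t^n$. Suppose not.

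Let $Z$ be uniform on $\Omega$. Let $h_a\ge0$ be minus the conditional differential entropy of $Z_a$ given $Z_{a+1},\dots,Z_n$. By the chain rule, $\sum_ah_a\le n\log(1/t)$. For every complex $\zeta$ we have $\int_0^1|s-\zeta|^{-1/2}ds\le\sqrt8$. Gibbs' variational inequality therefore gives
\[
\E\log|Z_a-\zeta|\ge-2h_a-\log8
\]
whenever $\zeta$ is a function of $Z_{a+1},\dots,Z_n$.

Let $g$ be a polynomial whose lexicographically leading term is $z^\alpha$, with coefficient $1$. Factor $g$ in the variable $z_1$, then factor its leading coefficient in $z_2$, and so on. This yields
\begin{equation}\label{eq:monic}
\E\log|g(Z)|\ge-\sum_a\alpha_a(2h_a+\log8).
\end{equation}

List $\mathcal S$ in increasing lexicographic order, and choose $z^{(1)},\dots,z^{(M)}\in\Omega$ one at a time. Consider the matrix with columns $\Phi(z^{(j)})$. The ratio of its $j$th and $(j-1)$th leading principal minors is $g_j(z^{(j)})$, where $g_j$ depends only on the earlier points and has the $j$th monomial as its leading term. Choose $z^{(j)}$ so that $\log|g_j(z^{(j)})|$ is at least the bound in \eqref{eq:monic}. By symmetry, $\sum_{\alpha\in\mathcal S}\alpha_a\le Md/n$ for each $a$. The determinant thus has absolute value at least $(t^2/8)^{dM}$.

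On the other hand, write the columns in an orthonormal basis extending one of $V$. Every row has length at most $M$, and $\dim V$ of the rows have length at most $M\xi$. Hadamard's inequality bounds the determinant by $(M\xi^\beta)^M=(t^2/9)^{dM}$, a contradiction.
\end{proof}

We next choose the exponents. For $\eps\in(0,1)$ put
\begin{gather*}
d=\lceil(1+\eps)D\rceil+3,\qquad \beta=\tfrac18(\eps/6)^3,\qquad G=\lceil5/(4\beta)\rceil,\\
\B=\bigl\{\alpha:\ |\alpha|\le d,\ \ |\alpha|_2^2\le(2d^2/n+d)/\beta\bigr\}.
\end{gather*}
The second condition in $\B$ discards unbalanced monomials, which are expensive to estimate.

\begin{lemma}\label{lem:count}
We have $(n+1)m+\frac{2m}{G}\binom{n+4}{4}\le(1-\beta)|\B|$.
\end{lemma}
\begin{proof}
Let $M=\binom{n+d}{n}$ and $k=d-D\ge\max(3,\eps d/2)$. By \eqref{eq:D},
\[
\frac{M}{(n+1)m}\ge\Bigl(1+\frac nd\Bigr)^k\ge1+\Bigl(\frac{kn}{3d}\Bigr)^3\ge1+8\beta n^3.
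\]
Since $\binom{n+4}{4}\le\frac52(n+1)n^3$, the left side of the claim is at most $(n+1)m(1+4\beta n^3)\le(1-2\beta)M$.

A uniformly random $\alpha$ with $|\alpha|\le d$ has $\E\alpha_a=\frac d{n+1}$ and $\E\alpha_a(\alpha_a-1)=\frac{2d(d-1)}{(n+1)(n+2)}$. So $\E|\alpha|_2^2\le2d^2/n+d$, and Markov's inequality gives $|\B|\ge(1-\beta)M$. The claim follows from $1-2\beta\le(1-\beta)^2$.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $x$ be the means of a $\phi$-smooth mixture, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/(4m)$, $x$ is $(\B,G,\kappa)$-regular with $\kappa=\Gamma^{O_\eps(1)}$.
\item[(b)] If $n=o(\log m)$ and $\phi=m^{o(1/n)}$, then with probability $1-o(1)$, $x$ is $(\B_5,G,\kappa)$-regular with $\kappa=m^{o(D/n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $i$ and condition on the other points. Consider the polynomials with exponents in $\B$ that vanish to the required orders at those points. By Lemma~\ref{lem:count}, they form a space of dimension at least $\beta|\B|$. Apply Lemma~\ref{lem:anti} with $t=(2m)^{-2/n}/\phi$, and take a union bound over $i$. The norm bound is $\Gamma^{O_\eps(1)}$, because $d=O(D)$ and $|\B|\le\binom{n+D}{n}^{O(1)}=(nm)^{O(1)}$.

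\smallskip
(b) Part (a) gives only $\kappa=m^{O(D/n)}$, which would change the constant in Theorem~\ref{thm:main}. We improve it in two stages. Put $\lambda=(\log m)/n$ and $K=\sqrt\lambda+\log\phi$. Then $\lambda\to\infty$, $K\to\infty$ and $K=o(\lambda)$. By \eqref{eq:Dsize}, $D=\Theta(ne^\lambda)$, so $\log m=o(D)$. Our goal is $\log\kappa=o(D\lambda)$. With probability $1-o(1)$ all pairwise distances are at least $1/(\phi m^3)$.

There are boundedly many groups, so it suffices to construct $f_i$ for all $i$ in one fixed group. Let $r_j=5$ for $j$ in this group, and $r_j=2$ otherwise.

\emph{Stage 1: most points are cheap.}
Let $\kappa_1=e^{O(DK)}$ be the bound of Lemma~\ref{lem:anti} for $\B$ and $t=e^{-2K}/\phi$. Call $j$ \emph{good} if some polynomial $g_j$ with exponents in $\B$ has $g_j(x_j)=1$ and $\norm{g_j}\le\kappa_1$, and vanishes to order $r_k$ at $x_k$ for all $k\ne j$. Let $B$ be the set of indices that are not good. Lemmas~\ref{lem:anti} and \ref{lem:count} give $\E|B|\le e^{-2Kn}m$. Hence $|B|\le e^{-Kn}m$ with probability $1-o(1)$.

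Define $B^{(i)}\subset[m]\setminus\{i\}$ in the same way for the configuration with $x_i$ deleted. Then $B^{(i)}\subset B$, and $B^{(i)}$ is determined by the points other than $x_i$.

\emph{Stage 2: the exceptional points need only a small degree.}
Let $b=\lceil2e^{\lambda-K}\rceil$. The box $\{0,\dots,b\}^n$ has at least $2e^{-Kn}m$ exponents, all of degree at most $nb=O(De^{-K})$. Fix $i$, condition on the other points, and suppose that $|B^{(i)}|\le e^{-Kn}m$. Apply Lemma~\ref{lem:anti} to the polynomials with exponents in the box that vanish at $x_j$ for all $j\in B^{(i)}$, with $1/2$ in place of $\beta$ and with $t=m^{-2/n}/\phi$. Except with probability $m^{-2}$, one of them, $Q$, satisfies
\[
Q(x_i)=1,\qquad\log\norm Q=O(nb\lambda)=o(D\lambda).
\]
So with probability $1-o(1)$ such a $Q$ exists for every $i$. Since $5b\le d/n$ for large $m$, the exponents of $Q^5$ lie in $\B$.

For $j\notin B^{(i)}\cup\{i\}$, let $g_j$ witness that $j$ is good with $x_i$ deleted. Let $L_j$ be affine with $L_j(x_i)=0$, $L_j(x_j)=1$ and $\norm{L_j}\le2\phi m^3$. Let $u_j$ be the degree-$4$ Taylor polynomial of $Q^5/(g_jL_j)$ at $x_j$. Set
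\[
f_i=Q^5-\sum_{j\notin B^{(i)}\cup\{i\}}g_jL_ju_j.
\]
Then $f_i(x_i)=1$, and $f_i$ vanishes to order $r_k$ at every $x_k$ with $k\ne i$. Its exponents lie in $\B_5$. By \eqref{eq:taylor}, $\log\norm{f_i}=o(D\lambda)$.
\end{proof}

Theorems~\ref{thm:core} and \ref{thm:regular} give the upper bounds once the variance in Step 1 of the algorithm is bounded. This is done in Appendix~\ref{app:upper}.

\section{The lower bound in low dimension}\label{sec:lower}

When there are fewer moments than parameters, at every parameter value some direction leaves the moments unchanged to first order. We must show that the resulting uncertainty has inverse-polynomial size, although the Jacobian may be exponentially ill-conditioned. We integrate by parts, as in the van Trees inequality \cite{GL}, along the projection onto the kernel of the Jacobian. This projection has small variation whatever the conditioning.

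\begin{lemma}\label{lem:noinv}
Let $\Psi:[0,1]^p\to\R^M$ be a polynomial map of degree at most $D$, with $M<p$. Let $\theta$ be uniform on $[0,1]^p$. Given $\theta$, let the data $Z$ have a density $\pi_\theta$ that is continuously differentiable in $\theta$, with $\sup_\theta\int|\nabla_\theta\pi_\theta|<\infty$. Suppose that
\begin{equation}\label{eq:score}
\int|\partial_h\pi_\theta(z)|\,dz\le1\qquad\text{whenever }\Psi'(\theta)h=0\text{ and }|h|_2\le1.
\end{equation}
Let $L(Z)$ be any list of at most $p$ real numbers computed from $Z$. The probability that every coordinate of $\theta$ is within $\delta$ of a member of $L(Z)$ is at most $26p^4D\delta$.
\end{lemma}
\begin{proof}
For $\xi>0$ put $\Pi^\xi=\xi(\Psi'^{\,T}\Psi'+\xi I_p)^{-1}$. Its entries are smooth rational functions of $\theta$, bounded by $1$, with numerator and denominator of degree at most $2pD$. On an axis-parallel line, each entry has at most $4pD+1$ intervals of monotonicity. Its variation along the line is therefore at most $10pD$. As $\xi\to0$, $\Pi^\xi$ converges pointwise to the orthogonal projection $\Pi$ onto $\ker\Psi'$.

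Let $\psi_z(s)$ be the length of the part of $L(z)+[-\delta,\delta]$ lying to the left of $s$. Then $0\le\psi_z\le2p\delta$, and almost everywhere $\psi_z'$ is the indicator of this set. For each $a\in[p]$,
\[
\sum_b\partial_b\bigl(\Pi^\xi_{ba}\,\psi_z(\theta_a)\,\pi_\theta(z)\bigr)
=\Pi^\xi_{aa}\,\psi_z'(\theta_a)\,\pi_\theta(z)
+\psi_z(\theta_a)\Bigl(\pi_\theta(z)\sum_b\partial_b\Pi^\xi_{ba}+\partial_{\Pi^\xi e_a}\pi_\theta(z)\Bigr).
\]
Integrate over $\theta$ and $z$. The left side gives $2p$ boundary terms, each at most $2p\delta$ in absolute value. The variation bound gives $\E\sum_b|\partial_b\Pi^\xi_{ba}|\le10p^2D$. Now let $\xi\to0$, and use dominated convergence and \eqref{eq:score}. We obtain
\[
\E\bigl[\Pi_{aa}\,\psi_Z'(\theta_a)\bigr]\le2p\delta\,(2p+10p^2D+1)\le26p^3D\delta.
\]
Sum over $a$. All terms $\Pi_{aa}\psi_Z'(\theta_a)$ are nonnegative. On the event in question, their sum is almost surely $\tr\Pi\ge p-M\ge1$.
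\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and \ref{thm:moments}(b)]
Write the typical mixture in terms of a uniform $\theta=(t,x)\in[0,1]^p$, where $p=(n+1)m$, $T=\sum_i(1+t_i)$ and $w_i=(1+t_i)/T$. Let
\[
\Psi(\theta)=\Bigl(\sum_i(1+t_i)x_i^\alpha\Bigr)_{|\alpha|<D}.
\]
This map has degree at most $D$, and by \eqref{eq:D} it has fewer than $p$ coordinates. Along $h\in\ker\Psi'(\theta)$, the derivatives of $T$ and of all moments of order less than $D$ vanish.

Give the estimator, in addition to its data, the value of $T$ with an arbitrarily small independent Gaussian error. This does not change the left side of \eqref{eq:score}. Outside an event of arbitrarily small probability, a $\delta$-accurate estimate now yields a list of $p$ numbers that contains each coordinate of $\theta$ to within $3m\delta$. So whenever \eqref{eq:score} holds, Lemma~\ref{lem:noinv} and $D<p$ give
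\begin{equation}\label{eq:success}
\Pr(\delta\text{-accurate})\le78\,mp^4D\delta\le78\,p^6\delta.
\end{equation}
For noisy moments of order less than $D$, the left side of \eqref{eq:score} is zero. This proves Theorem~\ref{thm:moments}(b).

For $N$ samples with density $f_\theta$, the left side of \eqref{eq:score} is at most $\sqrt{N\mathcal I}$, where $\mathcal I=\int(\partial_hf_\theta)^2/f_\theta$. We bound $\mathcal I$ by a Hermite expansion, as in \cite{WY}. Let $\omega$ be the standard Gaussian density, and freeze $c$ at the current value of $x_1$. Then
\[
f_\theta(z)=\omega(z-c)\sum_\alpha\frac{\mu_\alpha}{\alpha!}H_\alpha(z-c),\qquad \mu_\alpha=\sum_iw_i(x_i-c)^\alpha.
\]
At the current $\theta$ we have $f_\theta(z)\ge\omega(z-c)/(2m)$. For $h$ as in \eqref{eq:score}, $\partial_h\mu_\alpha=0$ if $|\alpha|<D$, and $|\partial_h\mu_\alpha|\le1+|\alpha|$ for all $\alpha$. Use orthogonality and the identity $\sum_{|\alpha|=k}1/\alpha!=n^k/k!$. Once $D\ge8en$, we get
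\[
\mathcal I\le2m\sum_{k\ge D}(1+k)^2\frac{n^k}{k!}\le4m\Bigl(\frac{4en}{D}\Bigr)^D.
\]
By \eqref{eq:Dsize}, the right side is $m^{-(1-o(1))c_nm^{1/n}}$ when $n=o(\log m)$. Thus \eqref{eq:score} holds for $N\le m^{(1-\eps)c_nm^{1/n}}$ and large $m$. Since $p=m^{1+o(1)}$, the bound \eqref{eq:success} with $\delta=m^{-7}$ is $o(1)$.
\end{proof}

\appendix
\section{Proof Details for the Upper Bounds}\label{app:upper}

Let $d$, $\B$ and $G$ be as in Section~\ref{sec:smoothed}. Constants in this appendix may depend on $\eps$.

\subsection{Estimating the moments}

For a standard normal $Z$ and $|\mu|\le1$,
\[
\E H_k(Z+\mu)^2=\sum_{j=0}^k\binom kj^2j!\,\mu^{2(k-j)}\le2^kk!.
\]
Hence a sample $X$ from any of our mixtures satisfies $\E H_\alpha(X)^2\le2^{|\alpha|}\alpha!$.

A nonzero $\alpha\in\B_{\ell+5}$ has $|\alpha|\le d+C$ and $|\alpha|_2^2\le Cd(1+d/n)$. The weighted AM--GM inequality and the bound $(d/k)^k\le e^d$ give
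\[
\alpha!\le\prod_a\alpha_a^{\alpha_a}\le\Bigl(\frac{|\alpha|_2^2}{|\alpha|}\Bigr)^{|\alpha|}\le e^d\bigl(C(1+d/n)\bigr)^{d+C}.
\]
By \eqref{eq:Dsize}, $1+d/n=O(m^{1/n})$. Also $|\B_{\ell+5}|\le\binom{n+D}{n}^{O(1)}=(nm)^{O(1)}$. Chebyshev's inequality and a union bound now show that
\begin{equation}\label{eq:N}
N=(nm)^{C}\,\bigl(Cm^{1/n}\bigr)^{d}\,\eta^{-2}
\end{equation}
samples estimate all moments indexed by $\B_{\ell+5}$ to within $\eta$, with probability at least $1-1/m$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Take $\A=\B_5$, and take $\kappa$ from Theorem~\ref{thm:regular}(b). Since $D/n\to\infty$, every quantity that $\kappa$ must dominate in Theorem~\ref{thm:core} is $m^{o(D/n)}$. We may thus enlarge $\kappa$ to meet those conditions while keeping $\kappa=m^{o(D/n)}$.

Run Algorithm 1 with $\eta=\delta\kappa^{-C}$, where $C$ is the constant of Theorem~\ref{thm:core}. The output is $\delta$-accurate with probability $1-o(1)$. By \eqref{eq:N} and \eqref{eq:Dsize}, the number of samples is $m^{(1+\eps+o(1))c_nm^{1/n}}\delta^{-2}$. Replace $\eps$ by $\eps/2$. \qed

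\subsection{Proof of Theorem~\ref{thm:moments}(a)}

Take $\A=\B$. Let $\kappa=\Gamma^{O(1)}$ be at least $2m$ and large enough for Theorems~\ref{thm:core} and \ref{thm:regular}(a). Step 2 of the algorithm uses moments of order at most $d+\ell\le(1+\eps)D+C$. It fails with probability at most $1/(4m)+1/\kappa\le1/m$. The sample bound follows from \eqref{eq:N}.

If $m\le n^q$, take instead $G=1$ and $\A=\{\alpha:|\alpha|\le q+5\}$. For large $n$ we have $|\A|\ge2m\binom{n+4}{4}$. The proof of Theorem~\ref{thm:regular}(a) then applies with $\beta=1/2$ and gives $\kappa=(n\phi)^{O_q(1)}$. Enlarge $\kappa$ as before. Since $\ell=81$, Theorem~\ref{thm:core} uses moments of order at most $q+86$. \qed

\end{document}
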